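# Every Orthogonal 2D Convolution with at Least Four Channels Is a Cascade of Shifts and Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The precondition (PC) layer controls the spectrum of a convolution by acting on a reshaped kernel. We ask for a built-in layer that conditions the convolution operator itself, exactly, without excluding any perfectly conditioned kernel. The natural candidate is a cascade of one-pixel shifts and orthogonal 1×1 convolutions. In two dimensions it is known to be incomplete when the number of factors is tied to the kernel size. We prove that it is complete when the number of factors is free: every finitely supported real orthogonal 2D convolution with $c\ge4$ channels is such a cascade, with no extra channels and no approximation. This is false for $c=2$, and we leave $c=3$ open. We also prove that every rectangular orthogonal 2D kernel, of any shape, can be completed to a square one with finite support. This is the real bivariate case of the unitary matrix extension problem. It extends completeness to strided and channel-changing layers with at least four channels on the larger side. We give no bound on the number of factors.

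## CONTENTS

1. Introduction
2. Related Works
3. Orthogonal Convolutions: Introduction
4. Completeness: Theorems and Discussion
5. Basics: Hermitian Forms in One Variable
6. Square Kernels: Algorithm and Proofs
7. Rectangular Kernels: Proofs
8. Proofs of Technical Results

## 1 INTRODUCTION

Fang, Schwing and Sun (2021) propose to control the whole spectrum of every weight, throughout training, by a layer built into the network. Their PC layer applies an odd polynomial to the singular values. They also observe that strong preconditioning can hurt, which they attribute to a loss of representation power.

Their convergence theorem concerns dense linear layers, while their networks are convolutional. For a convolution, the PC layer conditions a reshaped copy of the kernel, and this need not condition the operator. For instance, summing two neighboring pixels in each channel has a perfectly conditioned reshaped kernel, but it annihilates the highest horizontal frequency.

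This leads to the following question. *Is there a built-in layer with a finite kernel that is perfectly conditioned for all parameter values, and that represents every perfectly conditioned convolution?*

In one dimension the answer is classical: compose one-pixel shifts of some channels with orthogonal mixing of the channels. We show that the same building blocks suffice for images. Our contributions, for real kernels of finite support, are as follows.

- Every square orthogonal 2D kernel with $c\ge4$ channels is a cascade of these blocks (Theorem 1).
- Every rectangular orthogonal 2D kernel is part of a square one (Theorem 2).
- With two channels, there is an orthogonal kernel that is not a cascade of any length (Proposition 1).

## 2 RELATED WORKS

We review three lines of work: spectrum control for convolutions, factorization of orthogonal kernels, and matrix extension.

**Spectrum control.** Spectral normalization (Miyato et al., 2018) and the PC layer (Fang et al., 2021) act on reshaped kernels. Wang et al. (2026) develop the PC layer for dense weights in language models. Sedghi et al. (2019) compute the true spectrum of a periodic convolution, and Boissin et al. (2026) orthogonalize the operator approximately by a projected Newton–Schulz iteration. Table 1 compares built-in layers.

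| Method | Acts on | Exactly orthogonal | Finite kernel | Orthogonal 2D kernels covered |
|---|---|---|---|---|
| SN, PC | reshaped kernel | no | yes | – |
| Cayley (Trockman & Kolter, 2021) | operator | yes | no | – |
| Truncated exponential (Singla & Feizi, 2021) | operator | no | yes | – |
| BCOP (Xiao et al., 2018; Li et al., 2019) | operator | yes | yes | not all |
| Paraunitary (Su et al., 2022) | operator | yes | yes | separable ones |
| **Cascade of free length** | **operator** | **yes** | **yes** | **all, if $c\ge4$** |

Table 1: Built-in layers for convolutions. The last row is BCOP with its length decoupled from the kernel size. Our contribution is its completeness.

**Factorization.** The one-dimensional theorem is a basic tool in filter bank design (Vaidyanathan, 1993). The two-variable counterexamples that we know of restrict the length of the factorization according to the degree (Venkataraman & Levy, 1995; Li et al., 2019; Németh et al., 2023). If extra channels are allowed, a kernel can be realized as a block of a larger product (Blecher & Paulsen, 1991; Gilyén et al., 2019). Theorem 1 needs no extra channels.

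The closest analogue concerns invertible polynomial matrices. Those of determinant one and size at least three are products of elementary matrices (Suslin, 1977), and this fails for size two (Cohn, 1966). Elementary matrices are not orthogonal, so that theorem does not apply here.

**Matrix extension.** Completing orthonormal polynomial columns to a square matrix is the step that produces compactly supported wavelets from a scaling function. It is solved in one variable (Lawton et al., 1996). In several variables it has been a long-standing problem (Krivoshein et al., 2016), and we are not aware of an earlier solution in two variables.

Our proofs borrow two ideas from the arithmetic of quadratic forms: strong approximation, and passing between neighboring lattices (Kneser, 1957). We prove the versions that we need.

## 3 ORTHOGONAL CONVOLUTIONS: INTRODUCTION

Let $\mathcal R=\mathbb R[x^{\pm1},y^{\pm1}]$, where $x$ and $y$ are the horizontal and vertical one-pixel shifts. A stride-one convolution with a finite kernel is a matrix $W$ over $\mathcal R$, and composition is matrix multiplication. The adjoint is
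$$W^*(x,y)=W(1/x,1/y)^T .$$
The singular values of the layer are those of the matrices $W(x,y)$ on the torus $|x|=|y|=1$.

A square or tall kernel is *orthogonal* if $W^*W=I$. It then preserves norms on the infinite grid, and at every resolution under circular padding. Wide kernels are handled by taking adjoints. A stride-$s$ layer becomes a stride-one layer once each $s\times s$ block of input pixels is regrouped into channels.

A *cascade* is a kernel of the form
$$U=x^{-a}y^{-b}\,Q\prod_{t=1}^{T}(I-P_t+xP_t)(I-P_t'+yP_t'), \tag{1}$$
where $a,b\in\mathbb Z$, $Q\in O(c)$, and $P_t,P_t'$ are constant orthogonal projections of any rank. Every cascade is orthogonal.

The cascades form a group $\mathcal E_c$. Indeed, constant factors can be moved to the left by conjugating the projections, and the inverse of $I-P+xP$ is $x^{-1}(P+x(I-P))$. This group is generated by $O(c)$, $\mathrm{diag}(x,1,\dots,1)$ and $\mathrm{diag}(y,1,\dots,1)$. It contains every diagonal matrix of monomials.

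## 4 COMPLETENESS: THEOREMS AND DISCUSSION

**Theorem 1** *Let $c\ge4$. Every $U\in\mathcal R^{c\times c}$ with $U^*U=I$ is a cascade.*

**Theorem 2** *Let $1\le r<c$. For every $V\in\mathcal R^{c\times r}$ with $V^*V=I$, there is $V'\in\mathcal R^{c\times(c-r)}$ such that $[V\ V']$ is orthogonal.*

The two theorems together cover rectangular layers, such as those of a pyramid network.

**Corollary 1** *If $c\ge4$ and $r\le c$, the orthogonal $c\times r$ kernels are exactly the first $r$ columns of cascades.*

Li et al. (2019) point out that orthogonal kernels of a fixed size form a disconnected set, which is a concern for gradient methods. When the size may grow, only one obstruction remains.

**Corollary 2** *Let $c\ge4$. Two orthogonal $c\times c$ kernels are joined by a continuous path of orthogonal kernels, all supported in one finite window, if and only if they have the same determinant.*

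Fang et al. (2021) aim at moderate conditioning. Cascades give a layer for that goal too.

**Corollary 3** *Fix $0<\mu<1$. Consider the layers $\frac{1+\mu}2U+\frac{1-\mu}2C$, where $U\in\mathcal E_{2c}$ and $C$ is the leading $2c\times2c$ block of a cascade with any larger number of channels. All their singular values lie in $[\mu,1]$. They include $\mathrm{diag}(W,W^*)$ for every $W\in\mathcal R^{c\times c}$ whose singular values lie in $(\mu,1)$.*

**Proposition 1** *There is an orthogonal $U\in\mathcal R^{2\times2}$ that is not a cascade.*

**Remark 1:** The product in Theorem 1 may have many more factors than the size of $U$ suggests. Its outer taps then cancel exactly. In terms of BCOP, every orthogonal kernel with $c\ge4$ is a BCOP kernel after padding it with enough zeros.

**Remark 2:** Corollary 3 is the easiest of these statements, since it allows extra channels and strict inequalities. It is close in spirit to the block realizations cited in Section 2.

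**Assumption of four channels:** The proof splits the channels into a range and a kernel, and needs rank at least two in each. For $c=3$ we only obtain that $\mathrm{diag}(U,1)$ is a cascade.

**What is not proved:** We do not bound $T$ in terms of $c$ and the kernel size. We do not treat three spatial dimensions. The results concern representation, and make no claim about the convergence of training.

## 5 BASICS: HERMITIAN FORMS IN ONE VARIABLE

We view a kernel as a polynomial in $x$ with coefficients in the principal ideal domain $\mathcal A=\mathbb R[y^{\pm1}]$. The obstructions to factoring it occur at complex values of $y$ off the unit circle, so we set
$$\Omega=\{\zeta\in\mathbb C:\ \zeta\ne0,\ |\zeta|\ne1\}.$$
For a matrix $M$ over $\mathcal A$ we have $M^*(\zeta)=M(1/\zeta)^T$. A rank without an evaluation point is taken over the fraction field. A finite set $Z\subset\Omega$ is *symmetric* if it is closed under conjugation and inversion. We then write $g_Z=\prod_{\zeta\in Z}(y-\zeta)\in\mathcal A$.

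A Hermitian matrix $G$ over $\mathcal A$ is *positive* if it is positive definite on the unit circle. The zeros of $\det G$ then form a symmetric set. We use the matrix Fejér–Riesz theorem (Rosenblum, 1968):

> A positive $G$ equals $F^*F$, where $F$ is a square polynomial matrix in $y$ and $\det F$ has no zero in $|y|\le1$.

By uniqueness of the normalized factor, $F$ can be taken to have real coefficients. If $\det G$ is constant, then $F$ is invertible over $\mathcal A$.

A submodule $L\subset\mathcal A^c$ is *saturated* if $\mathcal A^c/L$ is torsion-free. For example, the kernel of a matrix is saturated. A basis matrix $B$ of a saturated $L$ has full column rank at every $\zeta\neq0$, so its Gram matrix $G_L=B^*B$ is positive. A vector is *primitive* if it vanishes at no $\zeta\ne0$.

For a Hermitian projection $P$ over $\mathcal A$, define the orthogonal kernel
$$S_P=I-P+xP .$$
For a unit vector $\xi$, meaning $\xi^*\xi=1$, we abbreviate $S_{\xi\xi^*}$ to $S_\xi$.

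We need three tools, which are proved in Section 8.1.

**Claim 5.1** *(Generic choice) Consider finitely many conditions $\pi_i(a(\zeta_i),a(1/\zeta_i))\ne0$, where $\zeta_i\in\Omega$ and each $\pi_i$ is a nonzero complex polynomial. Some $a\in\mathcal A^r$ satisfies all of them.*

**Claim 5.2** *(One variable) Every orthogonal $\Theta\in\mathcal A^{c\times c}$ is a cascade. So is $S_P$, for every Hermitian projection $P$ over $\mathcal A$.*

**Lemma 1** *(Unit vectors) Let $G\in\mathcal A^{r\times r}$ be positive, with $r\ge2$.*

*(a) Let $Z\neq\emptyset$ be a symmetric set containing the zeros of $\det G$. Let $m\ge1$, and let $a_0\in\mathcal A^r$ be such that $a_0^*Ga_0$ has no zero in $Z$. Then there are $a\in\mathcal A^r$ and $t\in\mathcal A$, where $t$ has no zero in $Z$, such that*
$$a^*Ga=1,\qquad a-ta_0\in g_Z^m\mathcal A^r .$$

*(b) If $G(\zeta)$ is a nonzero matrix for every $\zeta\in\Omega$, then $a^*Ga=1$ for some $a\in\mathcal A^r$.*

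## 6 SQUARE KERNELS: ALGORITHM AND PROOFS

In this section $c\ge4$. We first define the invariant that drives the factorization. We then state the steps, prove Theorem 1, and finally prove the steps.

### 6.1 An invariant

An orthogonal $U$ is *causal* if $U=\sum_{i\ge0}U_ix^i$ with $U_i\in\mathcal A^{c\times c}$. We write $D=U_0$. The determinant of $U$ is a unit of modulus one, so it equals $\pm x^Ny^b$ with $N\ge0$. We call $N$ the *degree*.

In one dimension, the degree is lowered by shifting along a null vector of $D^*$. Here such a vector depends on $y$, and normalizing it introduces denominators. We avoid them by raising the degree by one and then lowering it by two. The following invariant ensures that this can always be done again.

Let $\mathcal T_j=(U_{a-t})_{0\le a,t<j}$ be the block Toeplitz matrix of $U$, with $U_i=0$ for $i<0$. Define
$$s_j(\zeta)=\operatorname{rank}\,(\mathcal T_j\mathcal T_j^*)(\zeta).$$

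**Definition 6.1** *A causal orthogonal kernel is admissible if $\operatorname{rank}D=2$ and $s_j(\zeta)\ge j$ for all $j\ge1$ and $\zeta\in\Omega$.*

We also need a description of $s_j$ as the rank of a form. For $\alpha,\beta\in\mathcal R^c$, let $\langle\alpha,\beta\rangle\in\mathcal A$ be the coefficient of $x^0$ in $\alpha^*\beta$. Let $[\cdot]_+$ keep the nonnegative powers of $x$, and put
$$\Gamma_U(\alpha,\beta)=\langle[U^*\alpha]_+,[U^*\beta]_+\rangle .$$
Let $\mathcal V_j$ be the $\mathcal A$-module of vectors in $\mathcal R^c$ that involve only powers $x^a$ with $a<j$. The form vanishes when either argument lies in $\mathcal V_0$. Its Gram matrix on the vectors $x^ae_i$ with $0\le a<j$ is $\mathcal T_j\mathcal T_j^*$. Thus $s_j(\zeta)$ is the rank at $\zeta$ of $\Gamma_U$ on $\mathcal V_j$.

Let $d\ge1$ bound the powers of $x$ in $U$. For $j\ge d$ and $\alpha\in x^j\mathcal A^c$ we have $[U^*\alpha]_+=U^*\alpha$, so $\Gamma_U(\alpha,\beta)=\langle\alpha,\beta\rangle$ for all $\beta$. Hence
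$$s_{j+1}(\zeta)=s_j(\zeta)+c\qquad(j\ge d). \tag{2}$$

### 6.2 Proof of Theorem 1

Let $K=\ker D^*$ and $K'=\ker D$, as submodules of $\mathcal A^c$.

**Lemma 2** *(Initialization) For every orthogonal $U$ there are $E,E'\in\mathcal E_c$ and an integer $M\ge1$ such that $(EUE')(x^My,\,x)$ is admissible.*

**Claim 6.1** *(Termination) Let $U$ be causal and orthogonal with $\operatorname{rank}D=2$. Then $N\ge c-2$. If $N=c-2$, then $U\in\mathcal E_c$. If $N>c-2$, there is a primitive $w\in K$ with $w^*U_1K'=0$.*

**Lemma 3** *(Reduction) Let $U$ be admissible of degree $N>c-2$. There are a unit vector $\xi\in\mathcal A^c$ and a Hermitian projection $P$ of rank two over $\mathcal A$ such that $S_P^{-1}US_\xi$ is admissible of degree $N-1$.*

The procedure is summarized in Algorithm 1.

> **Algorithm 1** Factorization of an orthogonal kernel
>
> 1. **Input:** an orthogonal $U\in\mathcal R^{c\times c}$ with $c\ge4$.
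> 2. Make $U$ admissible by Lemma 2.
> 3. While $N>c-2$, replace $U$ by $S_P^{-1}US_\xi$ from Lemma 3.
> 4. Factor the remaining kernel by Claim 6.1, and each $S_P$ and $S_\xi$ by Claim 5.2.
> 5. **Output:** the collected factors, with the change of variables undone.

**Proof of Theorem 1:** The loop terminates because $N$ decreases. By Claims 5.2 and 6.1, the kernel obtained in line 2 is a cascade. The substitution $(x,y)\mapsto(x^My,x)$ is an automorphism of $\mathcal R$ whose inverse sends monomials to monomials. That inverse therefore maps the generators of $\mathcal E_c$ into $\mathcal E_c$. Hence $EUE'\in\mathcal E_c$, and so $U\in\mathcal E_c$. □

### 6.3 Proofs of the steps

**Proof of Claim 6.1:** Over the fraction field of $\mathcal A$, change bases on both sides so that $D=\mathrm{diag}(I_2,0)$. In these bases,
$$U=X(x)\,\mathrm{diag}(I_2,xI_{c-2}),\qquad X(0)=\begin{pmatrix}I_2&*\\0&\beta\end{pmatrix},$$
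where $X$ is polynomial in $x$, and $\beta$ represents the pairing $(w,z)\mapsto w^*U_1z$ on $K\times K'$. So $N\ge c-2$, with equality exactly when $\beta$ is invertible. If $\beta$ is singular, rescaling a left null vector gives $w$.

If $\beta$ is invertible, then $xU^{-1}=\sum_iU_i^*x^{1-i}$ has no pole at $x=0$. Hence $U=U_0+xU_1$. Orthogonality gives
$$U_0^*U_1=0,\qquad U_0U_1^*=0,\qquad U_0U_0^*+U_1U_1^*=I .$$
Thus $P=U_1U_1^*$ is a projection and $U=S_P(U_0+U_1)$. Both factors are cascades by Claim 5.2. □

**Proof of Lemma 2:**

*Step 1: make $\operatorname{rank}D=2$.* Multiply by a power of $x$ so that $U$ is causal with $D\ne0$.

Suppose $\operatorname{rank}D>2$. Right multiplication by $S_{e_i}$ sets column $i$ of $D$ to zero. Doing this for $i=1,2,\dots$ lowers the rank by at most one each time, so at some point it equals two.

Suppose $\operatorname{rank}D=1$. Then $K$ has rank $c-1$. By Sylvester's inequality, $G_K(\zeta)$ has rank at least $c-2$ for every $\zeta\in\Omega$. Lemma 1(b) gives a unit vector $\eta\in K$. The kernel $S_\eta^{-1}U$ is causal of degree $N-1$. Its lowest coefficient $D+\eta\eta^*U_1$ has rank one or two, because multiplying it on the left by $I-\eta\eta^*$ returns $D$. Since $N$ cannot become negative, repeating this reaches rank two.

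*Step 2: make a corner coefficient have rank two.* Multiply by a power of $y$ so that $D$ is polynomial in $y$. Let $v$ be the least order of vanishing at $y=0$ among the $2\times2$ minors of $D$.

If $v>0$, then $D(0)$ has rank at most one. Multiply on the left by a constant orthogonal matrix so that rows $2,\dots,c$ of $D(0)$ vanish, and then by $\mathrm{diag}(1,y^{-1},\dots,y^{-1})$. The matrix $D$ stays polynomial and $v$ decreases. We eventually reach $v=0$. Then, for some $k\ge1$,
$$U=\sum_{a\ge0,\ |b|\le k}U_{a,b}\,x^ay^b,\qquad U_{0,b}=0\ \text{ for } b<0,\qquad \operatorname{rank}U_{0,0}=2 .$$

*Step 3: tilt the axes.* Put $M=12ck$. The substituted kernel $\sum U_{a,b}\,x^{Ma+b}y^a$ is orthogonal and causal, with lowest coefficient $U_{0,0}$. Its matrix $\mathcal T_j$ is block triangular with $U_{0,0}$ on the diagonal, so it has rank at least $2j$.

If $j\le M-k$, only terms with $a=0$ occur in $\mathcal T_j$. It is then a constant real matrix, and $s_j(\zeta)\ge2j$.

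Let $j>M-k$. Put $\Lambda=\mathrm{diag}(y^{\lfloor t/M\rfloor}I_c)_{0\le t<j}$ and $\mathcal T'=\Lambda^{-1}\mathcal T_j\Lambda$. Then $\mathcal T'\mathcal T'^*=\Lambda^{-1}\mathcal T_j\mathcal T_j^*\Lambda$. Block $(t',t)$ of $\mathcal T'$, where $t'-t=Ma+b$, is
$$U_{a,b}\,y^{\,a-\lfloor t'/M\rfloor+\lfloor t/M\rfloor}.$$
If $t\bmod M$ lies in $[k,M-k-1]$, this exponent is zero. Since $j>M/2$, the number of scalar columns of $\mathcal T'$ that depend on $y$ is at most
$$2ck\lceil j/M\rceil\le6ckj/M=j/2 .$$
The other columns form a constant real matrix $\mathcal T''$ of rank at least $3j/2$. The matrix $(\mathcal T'\mathcal T'^*)(\zeta)$ differs from $\mathcal T''\mathcal T''^T$ by a matrix of rank at most $j/2$. Hence $s_j(\zeta)\ge j$. □

**Proof of Lemma 3:** Take $w$ from Claim 6.1 and put $p=w^*w$. Define the Hermitian form
$$\Delta(\eta)=\eta^*(pI-ww^*)\eta,$$
which is the Gram determinant of $w$ and $\eta$. Let $L\subset\mathcal A^c$ be the orthogonal complement of $K'$. It is saturated of rank two, and it contains the rank-two module $D^*\mathcal A^c$.

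*Step 1: the exceptional points.* By positivity on the unit circle, $\mathcal T_j\mathcal T_j^*$ has the same rank as $\mathcal T_j$, which is at least $2j$. Together with (2), this shows that only finitely many $\zeta\in\Omega$ have $s_j(\zeta)<2j$ for some $j$. Choose a nonempty symmetric set $Z$ containing these points and the zeros of $p$, $\det G_K$ and $\det G_L$. Write $g=g_Z$.

*Step 2: a generic direction.* We choose $\eta_0\in\mathcal A^c$ such that, at every $\zeta\in Z$:

1. $\eta_0^*DD^*\eta_0\ne0$;
2. $\Delta(\eta_0)\ne0$;
3. for each $j$ with $s_j(\zeta)=j$, the form $\Gamma_U$ has rank at least $j+1$ on $\mathcal V_j+\mathcal Ax^j\eta_0$.

By (2) these are finitely many conditions. We check that Claim 5.1 applies to each.

For the first, $(DD^*)(\zeta)\neq0$ because $s_1(\zeta)\ge1$. For the second, $(pI-ww^*)(\zeta)\neq0$ because $(ww^*)(\zeta)$ has rank exactly one.

For the third, write the Gram matrix on $\mathcal V_{j+1}=\mathcal V_j\oplus x^j\mathcal A^c$ at $\zeta$ in block form. Its leading block has rank $j$, and the whole matrix has rank $s_{j+1}(\zeta)\ge j+1$. Eliminating an invertible $j\times j$ submatrix of the leading block leaves a nonzero Schur complement $\left(\begin{smallmatrix}0&B_1\\B_2&B_3\end{smallmatrix}\right)$. On $\mathcal V_j+\mathcal Ax^j\eta_0$, the corresponding Schur complement is
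$$\begin{pmatrix}0&B_1\eta_0(\zeta)\\ \eta_0(1/\zeta)^TB_2&\eta_0(1/\zeta)^TB_3\,\eta_0(\zeta)\end{pmatrix}.$$
Some entry is a nonzero polynomial in $(\eta_0(\zeta),\eta_0(1/\zeta))$, and we require it not to vanish.

*Step 3: raise the degree by one.* Since $L/D^*\mathcal A^c$ is a finitely generated torsion module, there are $m\ge0$ and $h\in\mathcal A$, where $h$ has no zero in $Z$, such that $hg^mL\subset D^*\mathcal A^c$.

By the first condition, we can apply Lemma 1(a) on $L$ to the vector $D^*\eta_0$. We obtain a unit vector $\xi\in L$ with $\xi-tD^*\eta_0\in g^{m+1}L$, where $t$ has no zero in $Z$. Therefore
$$h\xi=D^*\eta_1\quad\text{for some }\ \eta_1\in ht\,\eta_0+g\mathcal A^c. \tag{3}$$

Put $\tilde U=US_\xi$. Its first two coefficients are
$$\tilde D=D(I-\xi\xi^*),\qquad \tilde U_1=U_1(I-\xi\xi^*)+D\xi\xi^* .$$
Since $\xi$ is orthogonal to $K'$, we have $\ker\tilde D=K'\oplus\mathcal A\xi$. So $\tilde K=\ker\tilde D^*$ has rank $c-1$. It contains $K$, and it contains $\eta_1$ by (3).

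*Step 4: a plane through $w$ with Gram determinant one.* The form $\Delta$ descends to the free module $\tilde K/\mathcal Aw$, which has rank $c-2\ge2$. It is positive there by the Cauchy–Schwarz inequality. Let $Z'$ be the union of $Z$ with the zeros of its determinant.

At $\zeta\in Z'\setminus Z$ we have $p(\zeta)\ne0$, and $G_K(\zeta)$ is invertible. So $\Delta$ has rank at least $c-3\ge1$ on $K$ at $\zeta$. Also $g(\zeta)g(1/\zeta)\ne0$. By Claim 5.1, there is $\eta_2\in\eta_1+g\tilde K$ such that $\Delta(\eta_2)$ has no zero in $Z'\setminus Z$. It has none in $Z$ either, by (3) and the second condition.

Apply Lemma 1(a) to $\eta_2$ on $\tilde K/\mathcal Aw$, with the set $Z'$. Choosing a suitable lift to $\tilde K$, we obtain $\eta\in\tilde K$ such that $\Delta(\eta)=1$ and
$$\eta(\zeta)\ \text{ is a nonzero multiple of }\ \eta_0(\zeta)\quad\text{for all }\zeta\in Z. \tag{4}$$
The Gram matrix of $w,\eta$ has determinant one. So the Hermitian projection $P$ onto $\mathcal Aw+\mathcal A\eta$ has entries in $\mathcal A$.

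*Step 5: lower the degree by two.* Since $P\tilde D=0$, the kernel $U'=S_P^{-1}\tilde U$ is causal. Its degree is $N-1$, and its lowest coefficient is $D'=\tilde D+P\tilde U_1$. Thus
$$\ker D'=\{z\in K'\oplus\mathcal A\xi:\ w^*\tilde U_1z=0,\ \ \eta^*\tilde U_1z=0\}.$$
The first equation holds for all such $z$, because $w^*U_1K'=0$ and $w^*D=0$.

For the second, $\eta\in\tilde K$ gives $D^*\eta=q\xi$ with $q\in\mathcal A$. By (4) and the first condition, $q\neq0$. Hence $\eta^*\tilde U_1\xi=q^*\ne0$. So $\ker D'$ has rank $c-2$, and $\operatorname{rank}D'=2$.

*Step 6: the invariant is preserved.* Let $\ell(\alpha)$ be the coefficient of $x^0$ in $\xi^*U^*\alpha$. The factor $S_\xi^*$ lowers the power of $x$ in the $\xi$-component by one, so
$$\Gamma_{\tilde U}(\alpha,\beta)=\Gamma_U(\alpha,\beta)-\ell(\alpha)^*\ell(\beta).$$
This is a change of rank at most one. Next, $\Gamma_{U'}(\alpha,\beta)=\Gamma_{\tilde U}(S_P\alpha,S_P\beta)$, and $S_P\mathcal V_j=\mathcal V_j+x^jP\mathcal A^c$. The ranks $s'_j$ of $U'$ therefore satisfy
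$$s'_j(\zeta)\ \ge\ \big(\text{rank at }\zeta\text{ of }\Gamma_U\text{ on }\mathcal V_j+\mathcal Ax^j\eta\big)-1\ \ge\ s_j(\zeta)-1 .$$
If $s_j(\zeta)\ge j+1$, this gives $s'_j(\zeta)\ge j$. Otherwise $s_j(\zeta)=j<2j$, so $\zeta\in Z$. By (4) and the third condition, the rank in parentheses is then at least $j+1$. Again $s'_j(\zeta)\ge j$. □

## 7 RECTANGULAR KERNELS: PROOFS

Theorem 2 follows from a factorization result in two variables.

**Lemma 4** *Let $H\in\mathcal R^{n\times n}$ be Hermitian and positive definite on the torus, with constant determinant. Then $C^*HC=I$ for some $C$ that is invertible over $\mathcal R$.*

**Proof of Theorem 2:** We have $\mathcal R^c=V\mathcal R^r\oplus\ker V^*$. Finitely generated projective modules over a Laurent polynomial ring over a field are free (Swan, 1978). So $\ker V^*$ has a basis matrix $B$, and $[V\ B]$ is invertible over $\mathcal R$.

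The Gram matrix of $[V\ B]$ is $\mathrm{diag}(I,H)$ with $H=B^*B$. The units of $\mathcal R$ are scalar multiples of monomials, so $\det H$ is constant. Also $H$ is positive definite on the torus. Take $V'=BC$ with $C$ from Lemma 4. □

**Proof of Lemma 4:** The case $n=1$ is trivial, so let $n\ge2$. Define the Toeplitz operator $T\alpha=[H\alpha]_+$ on $\mathcal A[x]^n$. For $\zeta\ne0$, let $T_\zeta$ be its specialization at $y=\zeta$, acting on $\mathbb C[x]^n$. Put $\delta(\zeta)=\dim\ker T_\zeta$. We change basis until $\delta$ vanishes everywhere. Below, $\alpha(0)$ is the value at $x=0$, and a vector is called constant if it does not depend on $x$.

*Step 1: three observations.*

(i) If $T_\zeta\alpha$ is constant and $\alpha(0)=0$, then $\alpha/x\in\ker T_\zeta$. In particular, a nonzero kernel contains an element with $\alpha(0)\neq0$.

(ii) If the image of $T_\zeta$ contains all constant vectors, then $T_\zeta$ is onto. This follows by induction on the degree, since $T_\zeta(x\alpha)-xT_\zeta\alpha$ is constant.

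(iii) Let $|\zeta|=1$ and $\alpha\ne0$, and suppose $T_\zeta\alpha=e$ is constant. With $\dagger$ denoting conjugate transpose, $\alpha(0)^\dagger e$ is the mean of $\alpha^\dagger H\alpha$ over $|x|=1$, which is positive. In particular $\delta(\zeta)=0$.

*Step 2: reduction to a finite matrix.* Choose $d$ so that $x^dH^{-1}$ has entries in $x\mathcal A[x]$. The operator $T$ maps $x^dH^{-1}\mathcal A[x]^n$ bijectively onto $x^d\mathcal A[x]^n$. It therefore induces a map
$$\bar T:\ X=\mathcal A[x]^n/x^dH^{-1}\mathcal A[x]^n\ \longrightarrow\ Y=\mathcal A[x]^n/x^d\mathcal A[x]^n .$$
At each $\zeta\ne0$, this map has the same kernel and cokernel as $T_\zeta$.

The determinant of $x^dH^{-1}$ is a nonzero real multiple of $x^{nd}$. So $X$ is finitely generated over $\mathcal A$, and its fiber at every $\zeta\neq0$ has dimension $nd$. Hence $X$, like $Y$, is free of rank $nd$, and we regard $\bar T$ as a square matrix. By (iii), $\tau=\det\bar T$ has no zero on the unit circle. So $\delta$ is positive at only finitely many points, all in $\Omega$.

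Let $E:X\to\mathcal A^n$ be the map $\alpha\mapsto\alpha(0)$, which is well defined by the choice of $d$. Let $J:\mathcal A^n\to Y$ be the inclusion of the constant vectors.

*Step 3: a change of basis.* Let $u\in\mathcal A^n$ be primitive. Choose $C_0$, invertible over $\mathcal A$, with $u^*C_0=e_1^T$. Put $C_1=C_0\,\mathrm{diag}(x,1,\dots,1)$. Then $H'=C_1^*HC_1$ satisfies the hypotheses of the lemma.

The vectors $\alpha=C_1\alpha'$ with $\alpha'$ polynomial in $x$ are exactly the polynomial vectors with $u^*\alpha(0)=0$. Moreover, $[H'\alpha']_+=0$ if and only if $T\alpha$ is a constant multiple of $u$. The same holds after specialization. Therefore the kernel dimension $\delta'(\zeta)$ for $H'$ is the nullity at $\zeta$ of
$$M_u=\begin{pmatrix}\bar T&Ju\\u^*E&0\end{pmatrix}.$$

*Step 4: reach $\delta\le1$.* Where $\delta(\zeta)=0$, we have $\delta'(\zeta)\le1$ for every $u$.

Where $\delta(\zeta)>0$, we have $\delta'(\zeta)=\delta(\zeta)-1$ under two conditions: $Ju$ is not in the image of $\bar T(\zeta)$, and $u^*E$ does not vanish on the kernel of $\bar T(\zeta)$. By (i), (ii) and Claim 5.1, one vector $u$ meets both conditions at all these points. Dividing it by the greatest common divisor of its entries makes it primitive and keeps the conditions.

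So each change of basis lowers $\max\delta$ as long as it exceeds one. After finitely many changes, $\delta\le1$ everywhere.

*Step 5: reach $\delta=0$.* For the current $H$, put $G=E\,\mathrm{adj}(\bar T)\,J$. Then $\det M_u=-u^*Gu$.

We first show that $G(\zeta)\ne0$ for all $\zeta\ne0$. If $\delta(\zeta)=0$, then $G(\zeta)=(\tau E\bar T^{-1}J)(\zeta)$ is injective by (i). If $\delta(\zeta)=1$, then $\mathrm{adj}\,\bar T(\zeta)$ is the product of a nonzero kernel vector and a nonzero functional that annihilates the image. The map $E$ does not kill that vector, by (i). The functional does not vanish on the constants, by (ii). So $G(\zeta)\neq0$ in this case too.

By (iii), the rational matrix $G/\tau=E\bar T^{-1}J$ is Hermitian and positive definite on the unit circle. The entries of $G$ have no common zero, so $\tau$ is a least common denominator of this matrix. By Hermitian symmetry, so is $\tau^*$. The zeros of $\tau$ are thus invariant under inversion, with multiplicity, and none lies on the circle. Hence $\tau$ is a unit times $ff^*$ for some $f\in\mathcal A$. Rescaling one basis vector of $X$ removes the unit, and then $G$ is positive.

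Lemma 1(b) gives $u$ with $u^*Gu=1$. This $u$ is primitive and $\det M_u=-1$. After the corresponding change of basis, $\delta$ vanishes everywhere.

*Step 6: the factorization.* Now $\bar T$ is invertible over $\mathcal A$, so $T$ is bijective. Let $B\in\mathcal A[x]^{n\times n}$ solve $[HB]_+=I$. Neither $B^*$ nor $HB$ contains a positive power of $x$. Since $B^*HB$ is Hermitian, it is independent of $x$ and equals $B(0)^*$.

By (i), $B(0)$ is injective at every $\zeta\ne0$, so it is invertible over $\mathcal A$. It follows that $B$ is invertible over $\mathcal R$, and that $B^*HB$ is positive with constant determinant. The Fejér–Riesz theorem gives $B^*HB=F^*F$ with $F$ invertible. Composing the earlier changes of basis with $BF^{-1}$ gives $C$. □

## 8 PROOFS OF TECHNICAL RESULTS

### 8.1 Proofs for Section 5

**Proof of Claim 5.1:** Write $a=a'+a''y$. Since $\zeta_i\ne1/\zeta_i$, the map $(a',a'')\mapsto(a(\zeta_i),a(1/\zeta_i))$ is a linear bijection of $\mathbb C^{2r}$. Each condition thus says that a nonzero polynomial in $(a',a'')$ does not vanish. The product of these polynomials is nonzero at some real point. □

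**Proof of Claim 5.2:** This argument is standard (Vaidyanathan, 1993). Multiply $\Theta$ by a power of $y$ to make it polynomial. If $\Theta(0)$ is singular, choose a constant unit vector $u$ with $u^T\Theta(0)=0$, and multiply on the left by $I-uu^T+y^{-1}uu^T$. The result is polynomial and its determinant has smaller degree. Eventually $\Theta(0)$ is invertible. A top coefficient $\Theta_d$ with $d>0$ would satisfy $\Theta(0)^T\Theta_d=0$, so $\Theta$ is then constant.

For a projection $P$, we have an orthogonal decomposition $\mathcal A^c=\operatorname{im}P\oplus\ker P$. The Gram matrices of the two summands therefore have constant determinant. By the Fejér–Riesz theorem, both summands have orthonormal bases. Hence $S_P=\Theta\,\mathrm{diag}(xI,I)\,\Theta^*$ with $\Theta$ orthogonal over $\mathcal A$. □

To prove Lemma 1, we need one more claim.

**Claim 8.1** *(Strong approximation) Let $r\ge2$, and let $f\in\mathcal A$ be a nonunit coprime to $f^*$. Every $X\in SL_r(\mathcal A/f)$ is the reduction of an orthogonal $\Theta\in\mathcal A^{r\times r}$.*

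**Proof of Claim 8.1:** The algebra $\mathcal A/f$ is a finite product of finite-dimensional local real algebras. So $SL_r(\mathcal A/f)$ is a real Lie group, and it is generated by elementary matrices.

Let $e_{ij}$ denote the matrix units. For $i\ne j$, $k\in\mathbb Z$ and $\theta\in\mathbb R$, the matrix $\exp\big(\theta(y^ke_{ij}-y^{-k}e_{ji})\big)$ is a plane rotation conjugated by a diagonal matrix of monomials. It is therefore orthogonal over $\mathcal A$. The reductions of these matrices generate a path-connected subgroup, and a path-connected subgroup of a Lie group is a Lie subgroup (Yamabe, 1950).

By linearity, its Lie algebra contains $he_{ij}-h^*e_{ji}$ for all $h\in\mathcal A$. By the Chinese remainder theorem, we can prescribe $h$ modulo $f$ while requiring $h\equiv0$ modulo $f^*$. The latter means $h^*\equiv0$ modulo $f$. So the Lie algebra contains every multiple of $e_{ij}$, and the subgroup contains every elementary matrix. □

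**Proof of Lemma 1:** Part (b) follows from part (a) and Claim 5.1.

For (a), write $G=F^*F$ by the Fejér–Riesz theorem, and put
$$f_1=\prod_{\zeta\in Z,\ |\zeta|>1}(y-\zeta)^m,\qquad f=f_1\det F .$$
All roots of $f$ lie in $Z$ and outside the unit disc, so $f$ and $f^*$ are coprime.

Let $z_0=Fa_0$. Then $z_0^*z_0$ has an inverse $h$ modulo $f$. Over $\mathcal A/f$, the free module of rank $r$ is the direct sum of the span of $z_0$ and the kernel of $z_0^*$. That kernel is projective of constant rank $r-1\ge1$ over a finite product of local rings, so it is free. After rescaling one of its basis vectors, we obtain $X\in SL_r(\mathcal A/f)$ with
$$Xe_1=z_0,\qquad e_1^TX^{-1}=hz_0^* .$$

Lift $X$ to $\Theta$ by Claim 8.1, and put $z=\Theta e_1$. Then $z^*z=1$ and $z\equiv z_0$ modulo $f$. Also $z^*=e_1^T\Theta^{-1}\equiv hz_0^*$ modulo $f$, which says that $z\equiv h^*z_0$ modulo $f^*$.

Set $a=F^{-1}z$, so that $a^*Ga=1$. The first congruence shows that $a\in a_0+f_1\mathcal A^r$. Since $F$ is invertible modulo $f^*$, the second shows that $a\equiv h^*a_0$ modulo $f^*$. Choose $t\equiv1$ modulo $f_1$ and $t\equiv h^*$ modulo $f^*$. Then $t$ has no zero in $Z$, and $a-ta_0$ is divisible by $f_1f^*$, hence by $g_Z^m$. □

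### 8.2 Proof of Proposition 1

We first find a property shared by all two-channel cascades. Each can be written as $x^aS_{P_1}\cdots S_{P_m}\Theta$, where $\Theta$ is orthogonal over $\mathcal A$ and the $P_i$ are rank-one Hermitian projections over $\mathcal A$. Take $m$ minimal.

Since $S_PS_{I-P}=xI$, we have $P_{i+1}\ne I-P_i$, and so $(I-P_i)(I-P_{i+1})\ne0$. A product of rank-one matrices is nonzero when all adjacent products are nonzero. If $m\ge1$, the lowest $x$-coefficient is therefore $(I-P_1)\cdots(I-P_m)\Theta$, and it has the same column space as $I-P_1$. If $m=0$, it is invertible. In both cases, *the Hermitian projection onto the column space of the lowest coefficient has entries in $\mathcal A$.*

We now construct a kernel without this property. Let $f=(1+2y)/4$ and $\rho=ff^*$, so that $0<\rho<1$ on the circle and $\rho(-2)=0$. Choose $g\in\mathcal A$ with $gg^*=1-\rho^2$. Then $g(-2)g(-1/2)=1$. Replacing $g$ by $yg$ if needed, we may assume that $g(-2)\ne g(-1/2)$. Put $a=(g+g^*)/2$, $b=(g-g^*)/2$, and
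$$X=\begin{pmatrix}0&f^2\\f^{*2}&0\end{pmatrix},\qquad Y=\begin{pmatrix}a&bf/f^*\\b^*f^*/f&-a\end{pmatrix}.$$
Direct multiplication gives $X^2=\rho^2I$, $Y^2=(1-\rho^2)I$ and
$$XY=-YX=\begin{pmatrix}\rho b^*&-af^2\\af^{*2}&\rho b\end{pmatrix}.$$
So $\Pi_\pm=(I+X\pm Y)/2$ are rank-one Hermitian projections over the fraction field. Both
$$\Pi_++\Pi_-=I+X\qquad\text{and}\qquad \Pi_+\Pi_-=(\rho^2I+X-XY)/2$$
have entries in $\mathcal A$. Hence
$$U=\big(\Pi_++x(I-\Pi_+)\big)\big(\Pi_-+x(I-\Pi_-)\big)$$
is an orthogonal matrix over $\mathcal R$. Its lowest coefficient $\Pi_+\Pi_-$ has trace $\rho^2\ne0$, so the projection onto its column space is $\Pi_+$. But $\Pi_+$ has a pole at $y=-2$, where $f^*$ vanishes and $bf$ does not. Thus $U$ is not a cascade. □

### 8.3 Proofs of Corollaries 2 and 3

**Proof of Corollary 2:** The determinant is a signed monomial, so it is constant along a path.

Conversely, it suffices to join a kernel of determinant one to $I$. By Theorem 1, it is a word in the generators of $\mathcal E_c$. Deform each constant factor within $O(c)$ to a diagonal sign matrix. We reach a diagonal matrix of signed monomials with determinant one. This is a product of matrices $\mathrm{diag}(\nu,\nu^{-1})$ acting on pairs of channels. Each is joined to $I$ by the path
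$$\mathrm{diag}(\nu,1)\,R_\theta\,\mathrm{diag}(\nu^{-1},1)\,R_\theta^T,\qquad 0\le\theta\le\pi/2,$$
where $R_\theta$ is the plane rotation. □

**Proof of Corollary 3:** Put $a=(1+\mu)/2$ and $b=(1-\mu)/2$. The first assertion follows from $\|C\|\le1$ and the triangle inequality.

For the second, let $\Phi=W(W^*W)^{-1/2}$. This is a continuous unitary function on the torus with real Fourier coefficients, and $\|W-a\Phi\|<b$ in the supremum norm. The matrix $J=\left(\begin{smallmatrix}0&\Phi\\-\Phi^*&0\end{smallmatrix}\right)$ satisfies $J^2=-I$, so
$$\mathrm{diag}(\Phi,\Phi^*)=e^{\pi J/2}\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$
By Fejér's theorem, $J$ is a uniform limit of real linear combinations of matrices $\nu e_{ij}-\nu^{-1}e_{ji}$, where $i\ne j$ and $\nu$ is a monomial. Every real multiple of such a matrix exponentiates to a cascade. The Lie product formula therefore gives $U\in\mathcal E_{2c}$ with $\|\mathrm{diag}(W,W^*)-aU\|<b$.

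Put $C=(\mathrm{diag}(W,W^*)-aU)/b$. Then $I-C^*C$ is positive definite on the torus. Every matrix trigonometric polynomial with this property equals $S^*S$ for a rectangular polynomial matrix $S$ (Dritschel, 2004). Stacking the real and imaginary parts of its coefficients makes $S$ real. Append zero rows to $S$ if needed to reach four channels, and apply Corollary 1 to the orthogonal kernel $\binom CS$. □
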